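# How Thin Can the Training Domain Be in Neural Hamilton–Jacobi Reachability?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hofgard gave a uniform convergence guarantee for DeepReach when the sup-norm loss tends to zero and the value function is classical. We determine how far the set on which this loss is measured can be shrunk around an optimal trajectory whose closest approach to the unsafe set occurs, nondegenerately, at the final time. For games with separated dynamics that are smooth along the trajectory, a small loss $\varepsilon$ on a tube of radius $C\sqrt\varepsilon$ gives error at most $\varepsilon$ along the trajectory. No lateral boundary condition or bound on the weights is needed. If the Hamiltonian has nonzero curvature at the initial state, radius $c\sqrt\varepsilon$ permits an error of order one. Without disturbance, and under a strict convexity condition, the critical radius is $(1+o(1))\sqrt{2g\varepsilon}$, where $g$ is the norm of a controllability Gramian. For single-input linear systems approaching an unsafe half-space, it has order $\varepsilon^{1/(k+1)}$, where $k$ is the highest order of a zero of the switching function.

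## 1. Introduction

Hamilton–Jacobi (HJ) reachability decides whether a state is safe from the sign of a value function $V$, which solves a Hamilton–Jacobi–Isaacs (HJI) variational inequality. DeepReach [3] approximates $V$ by a neural network trained on the residual of this inequality. Hofgard [6] gave a uniform convergence guarantee for the sup-norm version of the loss, assuming that $V$ is classical.

A supremum over a high-dimensional region is expensive to minimize or certify, so the size of the region matters. In [6] it is a compact set that *optimal* trajectories do not leave, and no data are prescribed on its lateral boundary. An arbitrarily thin bundle of optimal trajectories has the same invariance property. How thin can such a bundle be before the loss stops controlling the error?

We first prove that, for any differentiable network and classical $V$, the error is at most the loss once the loss is smaller than the payoff that either player must give up to reach the boundary.

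Our main results are matching lower bounds near a trajectory whose closest approach occurs nondegenerately at the final time. For smooth, strictly convex control problems they match in the leading constant, and the transition is abrupt. Slightly above the radius $\sqrt{2g\varepsilon}$, loss $\varepsilon$ gives error at most $\varepsilon$. Slightly below it, a network with the same loss can declare the initial state safe even when a collision is unavoidable. For smooth separated games with a curved Hamiltonian, and for single-input linear systems with a half-space target, the bounds match up to constants.

## 2. Related Work

The closest quantitative successor to [6] is due to Solanki et al. [14]. For a related form of the HJI equation, they obtain the error bound $\varepsilon_1+(T-t)\varepsilon_2$ from certified terminal and interior residuals. They do not determine how large the certified domain must be. Liu [11] bounds the error for stationary HJB equations from a relative residual on a sublevel set of the network. For stochastic control, Kim et al. [10] and Nakano [12] handle missing boundary data through a wide buffer and an exponentially small tail term. Our domains instead shrink to a curve as the loss tends to zero, and our bounds contain no boundary term.

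Restricting a grid solver to a neighborhood of near-optimal paths is an established idea; see Clawson, Chacon and Vladimirsky [5] and Akian, Gaubert and Liu [1]. There the restricted problem forbids leaving the neighborhood, which supplies a boundary condition that the DeepReach loss lacks. Park and Tu [13] train reachability networks on noisy rollouts and report good empirical accuracy. Our results concern an idealization of that scheme, with true optimal rollouts and the sup-norm loss.

The proofs use several classical ideas. Lemma A.1 is a verification argument, related to the performance difference lemma [9]. The smoothing of feedbacks follows Cellina's approximate selections [2]. The counterexamples use envelopes of solutions, as in Hopf's formula [7], and the invariance of level set equations under relabeling [4]. To our knowledge, the localization theorem and the thresholds are new.

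## 3. Mathematical Background

### 3.1. HJ Reachability and the Localized Loss

Let $\dot x=f(x,u,d)$, where $u$ and $d$ range over compact sets, and $f$ is continuous and uniformly Lipschitz in $x\in\mathbb R^n$. The unsafe set is $\{\ell\le0\}$, with $\ell$ Lipschitz. The control maximizes, and the disturbance minimizes, the payoff $J(x(\cdot))=\min_t\ell(x(t))$. Put
$$H(x,p)=\max_u\min_d\,p\cdot f(x,u,d),\qquad \mathcal R[W]=\partial_tW+H(x,\nabla W).$$
The value function is the viscosity solution of
$$\min\{\mathcal R[V],\ \ell-V\}=0,\qquad V(T,\cdot)=\ell. \tag{3.1}$$

A *training domain* is a compact set $\Omega\subset[0,T]\times\mathbb R^n$. Neighborhoods, interiors and boundaries are relative to this strip, so $\partial\Omega$ is the lateral boundary, which we call the *wall*. We write $W\in C^1(\Omega)$ if $W$ is $C^1$ near $\Omega$. The loss of [6] on $\Omega$ is $L_\Omega(W)=h_1+\lambda h_2$, where
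$$h_1=\max_{\Omega\cap\{t=T\}}|W-\ell|,\qquad h_2=\max_\Omega\big|\min\{\mathcal R[W],\ \ell-W\}\big|.$$
Throughout, $\lambda\ge2+2T$. The experiments in [6] use $\lambda=150$ and $T=1$. A *network* $V_\theta$ has one sinusoidal hidden layer of any width and an affine output. The upper bounds hold for all $C^1$ functions.

**Assumption A.** $V\in C^1(\Omega)$, so that (3.1) holds pointwise on $\Omega$.

Kinks outside $\Omega$ are allowed. With $p=\nabla V(t,x)$, define
$$F^+(t,x)=\operatorname{co}\{f(x,u,d): u\text{ is arbitrary and }d\text{ minimizes }p\cdot f(x,u,\cdot)\},$$
$$F^-(t,x)=\operatorname{co}\{f(x,u,d): d\text{ is arbitrary and }u\text{ maximizes }\min\nolimits_{d'}p\cdot f(x,\cdot,d')\}.$$
A *one-sided play* from $z=(s,x(s))$ is a solution on $[s,T]$ of $\dot x\in F^+$, or of $\dot x\in F^-$, whose graph lies in $\Omega$. Thus one player uses optimal feedback and the other may deviate. Its *regret* is $|J(x(\cdot))-V(z)|$.

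For $\Gamma\subset\Omega$, the *escape regret* $E(\Gamma,\Omega)$ is the infimum of the regrets of one-sided plays that start in $\Gamma$ and meet the wall. It is $+\infty$ if there are none.

### 3.2. Tubes of Optimal Trajectories

Fix $x_0$, and write $V_0=V(0,x_0)$ and $p_0=\nabla V(0,x_0)$.

**Assumption B.**

1. The dynamics are separated: $f=f^+(x,u)+f^-(x,d)$. Hence $H=H^+-H^-$, where $H^+=\max_up\cdot f^+$ and $H^-=-\min_dp\cdot f^-$ are convex in $p$.
2. A curve $\gamma$ with $\gamma(0)=x_0$ solves $\dot x=H_p(x,\nabla V(t,x))$ on $[0,T]$. The function $V$ is smooth near its graph, and $H^\pm$ are smooth near the points $(\gamma(t),\nabla V(t,\gamma(t)))$.
3. For some $c_0>0$, we have $\ell-V\ge c_0(T-t)$ near the graph of $\gamma$.

Condition (3) says that the closest approach occurs nondegenerately at time $T$. It implies $\mathcal R[V]=0$ near $\gamma$.

Let $X(t,y)$ solve the equation in (2) with $X(0,y)=x_0+y$. The *tube of radius $r$* is
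$$\Omega_r=\{(t,X(t,y)):0\le t\le T,\ |y|\le r\}.$$
With $P=D_yX$ and integrands evaluated along $\gamma$, define the Gramians
$$G^\pm(t)=\int_0^tP^{-1}H^\pm_{pp}P^{-\top}ds,\qquad g=\max\{\|G^+(T)\|,\|G^-(T)\|\},$$
where $\|\cdot\|$ is the operator norm.

## 4. Theoretical Guarantees and Lower Bounds

All proofs for this section are in Appendix A. The first result needs no smoothness of $H$ and allows $V=\ell$ on any part of $\Omega$.

**Theorem 4.1.** *Suppose Assumption A holds. Let $\Gamma$ be a compact subset of the interior of $\Omega$, each point of which is joined to $\{t=T\}$ by a path in $\Gamma$. If $W\in C^1(\Omega)$ and $L_\Omega(W)<E(\Gamma,\Omega)$, then*
$$\max_\Gamma|W-V|\le L_\Omega(W).$$

The main theorem evaluates this condition on tubes and shows that it cannot be relaxed.

**Theorem 4.2.** *Suppose Assumption B holds.*

*(i) Let $\kappa>0$ satisfy $2g\kappa<1$. For all small $r$, every $W\in C^1(\Omega_r)$ with $L_{\Omega_r}(W)\le\kappa r^2$ satisfies $|W-V|\le L_{\Omega_r}(W)$ along $\gamma$.*

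*(ii) Suppose there is no disturbance $(f^-=0)$. Let $\nu$ be a unit eigenvector of $G^+(T)$ with eigenvalue $g$. Suppose that $H$ is smooth near the ray $\{(x_0,p_0+\mu\nu):\mu\ge0\}$, with $\nu^\top H_{pp}\nu>0$ on it. Let $2g\kappa>1$ and $w\in(V_0,\ell(x_0))$. For all small $r$, there is a network with*
$$L_{\Omega_r}(V_\theta)\le\kappa r^2,\qquad V_\theta(0,x_0)=w. \tag{4.1}$$

*(iii) With or without disturbance, suppose $H_{pp}(x_0,p_0)$ has a positive eigenvalue. Then there is $\kappa<\infty$ such that, for each $w\in(V_0,\ell(x_0))$ and all small $r$, some network satisfies (4.1). If it has a negative eigenvalue, the same holds for each $w<V_0$.*

Parts (i) and (ii) place the critical radius for loss $\varepsilon$ at $(1+o(1))\sqrt{2g\varepsilon}$. The overestimate in (ii) is as large as possible, since every $W$ satisfies $W\le\ell+h_2$ on $\Omega$. If $V_0<0<\ell(x_0)$, we may take $w>0$, and the network labels an unsafe state as safe.

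**Remark 4.3.** Under Assumption B, the ray condition is automatic for $f=f_0(x)+\Sigma(x)u$ with $|u|\le1$, smooth coefficients, $\Sigma$ invertible and $n\ge2$. Indeed, $P^{-\top}p_0=\nabla V$ along $\gamma$ and $H_{pp}p=0$, so $G^+(T)p_0=0$. Since $g>0$, we get $\nu\perp p_0$. Smoothness of $H$ forces $p_0\ne0$, so $|\Sigma^\top(p_0+\mu\nu)|$ is smooth in $\mu$ with positive second derivative.

For bang-bang control, $H$ is piecewise linear in $p$ and the exponent changes.

**Theorem 4.4.** *Let $\dot x=Ax+bu$ with $u\in[-1,1]$, and let $\ell(x)=p_T\cdot x$. Suppose $\varphi(t)=p_T\cdot e^{(T-t)A}b$ is not identically zero. Let $k$ be the highest order of its zeros in $[0,T]$, with $k=0$ if there are none. Let $\gamma$ be the trajectory from $x_0$ under $u^*=\operatorname{sign}\varphi$, and suppose $\operatorname{ess\,sup}\,p_T\cdot\dot\gamma<0$. Define $\Omega_r$ using $X(t,y)=\gamma(t)+e^{tA}y$. There are $\kappa_1,\kappa_2,\delta>0$ such that, for all small $r$:*

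*(i) every $W\in C^1(\Omega_r)$ with $L_{\Omega_r}(W)\le\kappa_1r^{k+1}$ satisfies $|W-V|\le L_{\Omega_r}(W)$ along $\gamma$;*

*(ii) some network has $L_{\Omega_r}(V_\theta)\le\kappa_2r^{k+1}$ and $V_\theta(0,x_0)=V_0+\delta$.*

Without disturbance, the smooth upper bound also extends to an earlier closest approach.

**Proposition 4.5.** *Suppose there is no disturbance. Let $\gamma$ be an optimal trajectory from $(0,x_0)$ along which $\ell$ attains its minimum at $T'\in(0,T)$. Suppose Assumption B(2) holds on $[0,T']$ with $V$ replaced by a smooth local solution $\bar V$ of $\mathcal R[\bar V]=0$, $\bar V(T',\cdot)=\ell$. Define $\Omega_r$ and $g$ from $\bar V$ on $[0,T']$, and put $\Omega=\Omega_r\cup\operatorname{graph}\gamma$. If $\kappa>0$, $2g\kappa<1$ and $r$ is small, every $W\in C^1(\Omega)$ with $L_\Omega(W)\le\kappa r^2$ satisfies $|W(0,x_0)-V_0|\le L_\Omega(W)$.*

## 5. Examples

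In the first two examples, $n=2$, $\ell(x)=x_1$, $x_0=0$ and $\Omega=[0,T]\times[-2T,2T]\times[-r,r]$. This box contains $\Omega_r$ when $r\le T$.

**Differentiability is essential.** Let $\dot x=u-2e_1$ with $|u|\le1$. Then $V=x_1-(T-t)$, Assumption B holds, and $g=T$. The critical radius is asymptotic to $\sqrt{2T\varepsilon}$. Now consider
$$W=\max\{V,\ V+x_2-r+(\sqrt2-1)(T-t)\}.$$
Both affine pieces solve $\mathcal R=0$. On $\Omega$ we have $W\le\ell$, with equality at $t=T$. Since $H$ is convex, $W$ is a viscosity solution of (3.1) in the interior of $\Omega$. Yet for small $r$ its error at $(0,0)$ is $(\sqrt2-1)T-r$. Thus comparison fails on the domains that Theorem 4.2(i) covers. That result also fails for ReLU networks if their residual is measured almost everywhere.

**Assumption B(3) cannot be dropped when there is a disturbance.** Let $\dot x=e_1+d$ with $|d|\le1/2$. Then $V=\ell$, and B(1) and B(2) hold. Fix any $r<\eta<T/2$, and set
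$$\widetilde W=M\big(\eta-x_2-\tfrac12(T-t)\big),\qquad W=-\varepsilon\log\big(e^{-\ell/\varepsilon}+e^{-\widetilde W/\varepsilon}\big).$$
For large $M$ we have $\widetilde W\ge\ell$ on the terminal slice, so $h_1\le\varepsilon\log2$. With $s=e^{-(\ell-W)/\varepsilon}\in(0,1)$,
$$\mathcal R[W]=s+\tfrac12\Big((1-s)M-\sqrt{s^2+(1-s)^2M^2}\Big)\in[s/2,s].$$
The residual therefore lies between $0$ and $\min\{s,\varepsilon\log(1/s)\}\le\sqrt\varepsilon$. However, $W(0,0)\le-M(T/2-\eta)$. Arbitrarily small loss thus permits arbitrarily large error for every $r<T/2$, and $T/2$ is the largest $|x_2|$ that any trajectory from the origin can reach.

**The exponent can deteriorate with the dimension.** Take the integrator chain $x_1^{(n)}=u$ with $n\ge2$, $\ell=x_1$ and sufficiently negative initial velocity. Here $\varphi=(T-t)^{n-1}/(n-1)!$, so Theorem 4.4 gives a critical radius of order $\varepsilon^{1/n}$.

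## 6. Conclusions and Future Work

Near the trajectories covered by Theorems 4.2 and 4.4, the sup-norm guarantee for DeepReach survives on domains that shrink to a curve, and the lower bounds identify how fast they may shrink. Since the loss is monotone in the domain, the guarantees pass to larger training sets and the counterexamples to smaller ones.

The tubes are defined by the true optimal flow, so these results do not provide an algorithm for finding them. Analyzing rollouts generated by the network itself, as in [13], is a natural next step. We also leave open the exact constant when both players act, and lower bounds in the setting of Proposition 4.5.

## Appendix A. Technical Proofs

Constants denoted by $C$ or implicit in $O(\cdot)$ are independent of $r$. We use three standard facts.

- **Closure** [2, Ch. 1, §4]. Let $B$ be a set-valued map on $\Omega$ with compact graph and nonempty convex values. Let $x_j$ be Lipschitz curves with graphs in $\Omega$ that converge uniformly to $x$. Suppose $\dot x_j(t)$ lies a.e. in the convex hull of the values of $B$ within distance $\delta_j\to0$ of $(t,x_j(t))$. Then $\dot x\in B(t,x)$ a.e.
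- **Envelopes** (Danskin's theorem). Let $\Psi(z,\mu)$ and $D_z\Psi$ be continuous, with $\mu$ in a compact interval. If the maximizer $\mu^*(z)$ is unique, then $\max_\mu\Psi$ is $C^1$, with differential $D_z\Psi(z,\mu^*(z))$.
- **Density** [8, Theorem 3]. One-hidden-layer networks with a bounded, nonconstant $C^1$ activation approximate every $C^1$ function and its first derivatives uniformly on compact sets.

### A.1. Localization

Fix $W$, write $L=L_\Omega(W)$, and define
$$B^\pm(t,x)=\{v\in F^\pm(t,x):\ \pm(\nabla W\cdot v-H(x,\nabla W))\ge0\}.$$
These maps have compact graphs over $\Omega$ and convex values. To find an element of $B^+$, choose $u$ optimal for $\nabla W$ and then $d$ minimizing $\nabla V\cdot f(x,u,\cdot)$. For $B^-$, exchange $V$ and $W$.

**Lemma A.1.** *Let $x^\pm$ solve $\dot x^\pm\in B^\pm$ from the same point $z$ and remain in $\Omega$ until time $T$. Then both regrets, and $|W(z)-V(z)|$, are at most $L$.*

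*Proof.* We claim that
$$W(z)-(1+T)h_2\le J(x^+)\le V(z)\le J(x^-)\le W(z)+Th_2+\max\{h_1,h_2\}. \tag{A.1}$$

Along $x^+$, we have $\frac d{dt}W\ge\mathcal R[W]\ge-h_2$ and $\ell\ge W-h_2$. This gives the first inequality. Also $\frac d{dt}V\le\mathcal R[V]=0$ before the first time at which $V=\ell$. That time is at most $T$, which gives the second.

Along $x^-$, we have $\frac d{dt}V\ge\mathcal R[V]\ge0$ and $\ell\ge V$. This gives the third. For the fourth, stop at the first time when $\ell-W\le h_2$, or at $T$ if there is none. Before stopping, $\frac d{dt}W\le\mathcal R[W]\le h_2$. At the stopping time, $\ell\le W+\max\{h_1,h_2\}$.

Thus $W(z)$, $V(z)$ and $J(x^\pm)$ lie in an interval of length at most $h_1+(2+2T)h_2\le L$. ∎

Nothing is known about $\nabla W$, so we must still show that such trajectories exist. We do so by moving their starting point continuously away from the terminal slice.

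*Proof of Theorem 4.1.* Fix $z\in\Gamma$ and a path $\zeta:[0,1]\to\Gamma$ from $\{t=T\}$ to $z$. For each $j$, choose vectors in $B^\pm$ at the points of a finite $1/j$-net of $\Omega$, and combine them by a partition of unity. This gives smooth, compactly supported fields $\omega_j^\pm(t,x)$. At each point of $\Omega$, they are convex combinations of values of $B^\pm$ within distance $2/j$.

Let $K_j(\sigma)$ be the union of the graphs of the two solutions of $\dot x=\omega_j^\pm$ from $\zeta(\sigma)$ up to time $T$. This compact set depends continuously on $\sigma$, and $K_j(0)=\{\zeta(0)\}$ lies in the interior of $\Omega$. Let $\sigma_j$ be the first parameter at which $K_j$ is not contained in the interior, or $1$ if there is none. Then $K_j(\sigma_j)\subset\Omega$, and either this set meets the wall or $\sigma_j=1$.

Pass to a subsequence on which the same alternative holds, $\sigma_j\to\sigma$, and both trajectories converge uniformly. (Extend them as constants before their starting times.) By closure, the limits satisfy the hypotheses of Lemma A.1 at $\zeta(\sigma)$.

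In the first alternative, one limit is a one-sided play from $\Gamma$ that meets the wall with regret at most $L<E(\Gamma,\Omega)$. This is impossible. Hence $\sigma=1$, and Lemma A.1 applies at $z$. ∎

*Proof of Theorem 4.2(i).* By Theorem 4.1, it suffices to show $E(\operatorname{graph}\gamma,\Omega_r)>\kappa r^2$. Let $x(t)=X(t,y(t))$ be a play for $F^\pm$ from $z=(s,\gamma(s))$ that meets the wall and has regret $\Delta$. Write $p=\nabla V(t,x(t))$.

Since $H^\pm$ are differentiable, each player's optimal velocity is unique. Consequently
$$P\dot y=\pm(v-H^\pm_p(x,p)),\qquad \rho:=\mp\tfrac d{dt}V=H^\pm(x,p)-p\cdot v\ge0,$$
where $v(t)$ lies in the convex set with support function $H^\pm(x,\cdot)$.

There is a time $t'$ with $T-t'\le\Delta/c_0$ and $\int_s^{t'}\rho\le\Delta$. For $F^+$ take $t'=T$, since $J\le\ell(x(T))=V(z)-\int_s^T\rho$. For $F^-$ take a time at which $J$ is attained, since then B(3) gives
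$$J\ge V(z)+\int_s^{t'}\rho+c_0(T-t').$$
As $|\dot y|\le C$, there are $t''\in[s,t']$ and a unit vector $\nu$ with $\nu\cdot y(t'')\ge r-C\Delta$.

For every $q$, the inequality $(p+q)\cdot v\le H^\pm(x,p+q)$ gives
$$q\cdot(v-H_p^\pm)\le\rho+H^\pm(x,p+q)-H^\pm(x,p)-q\cdot H_p^\pm.$$
Take $q=\pm\mu P^{-\top}\nu$ with $\mu=2\kappa r$. Taylor's formula yields
$$\mu\,\nu\cdot\dot y\le\rho+\tfrac12\mu^2\,\nu^\top\dot G^\pm(t)\nu+O(r^3).$$
Integrating over $[s,t'']$, with $y(s)=0$ and $\dot G^\pm\succeq0$, we obtain
$$(1+O(r))\,\Delta\ge\kappa(2-2g\kappa)r^2-O(r^3). \tag{A.2}$$
The constants are uniform over plays, and $2-2g\kappa>1$. ∎

*Proof of Proposition 4.5.* Let $z=(s,\gamma(s))$ with $s\le T'$. Then $\bar V(z)=\ell(\gamma(T'))=J(\gamma|_{[s,T]})=V_0$. Without disturbance, every velocity satisfies $\nabla W\cdot v\le H(x,\nabla W)$. The proof of the last inequality in (A.1) therefore applies to $\gamma$ and gives
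$$V_0\le W(z)+Th_2+\max\{h_1,h_2\}.$$

The map $B^+$ now does not involve $V$. Suppose a solution of $\dot x\in B^+$ from $z$ stays in $\Omega_r$ until $T'$, and put $\rho=-\frac d{dt}\bar V\ge0$. Then
$$W(z)-(1+T)h_2\le\ell(x(T'))=V_0-\int_s^{T'}\rho.$$
Hence $|W(z)-V_0|\le L$ and $\int\rho\le L$. By (A.2) with $\Delta=\int\rho$, the solution does not meet $\{|y|=r\}$. The continuation in the proof of Theorem 4.1, applied to $B^+$ alone on $[0,T']$, now produces such a solution from $(0,x_0)$. ∎

### A.2. Lower Bounds for Smooth Hamiltonians

The construction has two steps. An envelope of solutions creates an error of order $r$ at a cost of order $r^2$. Relabeling its level sets then enlarges the error at no further cost.

We use $(t,y)$ as coordinates on the tube. By Euler's identity, $V$ is constant along $X(\cdot,y)$, so $|V-V_0|\le C_0r$ on $\Omega_r$ for some $C_0$. For a unit vector $\nu$, put
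$$\xi=\nu\cdot y,\qquad a(t)=\int_0^t\nu^\top P^{-1}H_{pp}P^{-\top}\nu\,ds,$$
with the integrand evaluated along $\gamma$.

**Lemma A.2.** *Let $T_1\in(0,T]$ and $M,\alpha>0$. Suppose $a>0$ on $(0,T_1]$. Suppose also that $H$ is smooth near $\{(x_0,p_0+\mu\nu):0\le\mu\le M\}$, with $\nu^\top H_{pp}\nu>0$ there. For small $r$, there is a $C^1$ function $U\ge0$ on $\Omega_{2r}\cap\{t\le T_1\}$ with $\mathcal R[V+U]=0$ such that, for $|y|\le r$:*

*(a) $U=\dfrac{\alpha^2M}{2(3+\alpha)}\,r$ at $(t,y)=(0,0)$;*

*(b) $U\le Cr^2/(t+r)$;*

*(c) $|\partial_tU|\le Cr^2$ and $|\nabla_yU|\le Cr$ for $t\ge T_1/2$, where $\partial_t$ is taken at fixed $y$;*

*(d) $U\le(1+O(r))\dfrac{(1+\alpha)^2r^2}{2a(T_1)}$ at $t=T_1$.*

*Proof.* **Step 1: a family of solutions.** We solve $\mathcal R[V^\mu]=0$ forward in time from
$$V^\mu(0,x)=V(0,x)+\mu\,\nu\cdot(x-x_0),$$
using the characteristics $\dot x=H_p$, $\dot p=-H_x$.

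Consider the compact set $\mathcal C=\{(t,\mu)\in[0,T_1]\times[0,M]:t\mu=0\}$. For $(t,\mu)\in\mathcal C$, the characteristic from $x_0+y$ is at $X(t,y)$ at time $t$. For $(t,\mu)$ near $\mathcal C$, the characteristic map in the coordinate $y$ is therefore defined and $C^1$-close to the identity on a fixed ball. It is a diffeomorphism onto a set containing a smaller fixed ball. Hence, for some $\delta>0$, the function $S=V^\mu-V$ is defined and smooth on
$$N=\{(t,y,\mu):0\le t\le T_1,\ |y|\le\delta,\ 0\le\mu\le M,\ t\mu\le\delta\}.$$

**Step 2: concavity in $\mu$.** Let $w_i=\partial_\mu^iV^\mu$. Differentiating the equation in the original coordinates gives
$$(\partial_t+H_p\cdot\nabla)w_1=0,\qquad(\partial_t+H_p\cdot\nabla)w_2=-\nabla w_1^\top H_{pp}\nabla w_1.$$
The coefficients are evaluated at $(x,\nabla V^\mu)$, and at $t=0$ we have $w_1=\xi$ and $w_2=0$. At $\mu=0$, the operator is the time derivative at fixed $y$. Thus
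$$S(t,y,0)=0,\qquad S_\mu(t,y,0)=\xi,\qquad S_{\mu\mu}(t,0,0)=-a(t). \tag{A.3}$$

Since $S_{\mu\mu}$ vanishes at $t=0$, we can write $S_{\mu\mu}=-tQ$ with $Q$ continuous on $N$. We have
$$Q(t,0,0)=a(t)/t\quad(t>0),\qquad Q(0,0,\mu)=\nu^\top H_{pp}(x_0,p_0+\mu\nu)\nu.$$
Both are positive. After decreasing $\delta$, compactness gives $Q\ge Q_0>0$ on $N$.

**Step 3: the envelope.** Put $\tau=(3+\alpha)r/M$ and
$$U(t,y)=\max_{\mu:\,(t,y,\mu)\in N}\Psi,\qquad\Psi=S(t,y,\mu)+\alpha r\mu-\tfrac12\tau\mu^2.$$
At $\mu=0$ we have $\Psi=0$ and $\Psi_\mu=\xi+\alpha r$. Everywhere, $\Psi_{\mu\mu}\le-(Q_0t+\tau)$. So $U\ge0$, and for $|y|\le2r$ the unique maximizer satisfies
$$\mu^*\le\frac{(2+\alpha)r}{Q_0t+\tau}.$$
In particular, $\mu^*<M$ and $t\mu^*<\delta$ for small $r$. Locally, the maximum can thus be taken over a fixed interval. By Danskin's theorem, $V+U$ is $C^1$ and has the differential of $V^{\mu^*}$ at each point. Therefore $\mathcal R[V+U]=0$.

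At $(0,0)$, the maximum is $\alpha^2r^2/(2\tau)$, which is (a). Concavity gives $U\le(1+\alpha)^2r^2/(2(Q_0t+\tau))$, which implies (b).

For $t\ge T_1/2$, we have $\mu^*=O(r)$. By (A.3), $\partial_tS=O(\mu^2)$ and $\nabla_yS=O(\mu)$, giving (c). Finally, at $t=T_1$ we have $S_{\mu\mu}=-a(T_1)+O(r)$ on $[0,\mu^*]$, giving (d). ∎

**Lemma A.3.** *Let $Z\in C^1(\Omega_r)$ and $\beta<\min\{w,Z(0,x_0)\}$. Suppose that every point of $\Omega_r$ with $Z>\beta$ has $t<T$, $\mathcal R[Z]=0$ and $\ell\ge w$. Let $L'$ be the loss of $Z$ on the remaining points of $\Omega_r$. For every $\eta>0$, there is a network with $V_\theta(0,x_0)=w$ and $L_{\Omega_r}(V_\theta)\le L'+\eta$.*

*The same holds if $\beta>\max\{w,Z(0,x_0)\}$ and every point with $Z<\beta$ has $t<T$, $\mathcal R[Z]=0$ and $\ell\ge\beta$.*

*Proof.* Choose a smooth nondecreasing $\Phi$ that is the identity on $(-\infty,\beta]$ and equals $w$ on $[Z(0,x_0),\infty)$. Let $W=\Phi(Z)$.

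Where $Z\le\beta$, the functions $W$ and $Z$ have the same value and differential. Elsewhere, $W\le w\le\ell$, and positive homogeneity of $H$ gives $\mathcal R[W]=\Phi'(Z)\mathcal R[Z]=0$. Thus $L_{\Omega_r}(W)=L'$. In the second case, take $\Phi$ to be the identity on $[\beta,\infty)$ with $\Phi(Z(0,x_0))=w$, and argue in the same way.

Extend $W$ to a $C^1$ function on $\mathbb R^{n+1}$ and apply density. The loss is continuous in the $C^1$ norm, and a small change of the output bias restores the value $w$. ∎

*Proof of Theorem 4.2(ii).* Here $a$ is nondecreasing, $a'(0)>0$ and $a(T)=g$. Choose $\alpha$ with $(1+\alpha)^2<2g\kappa$, and then $M$ so large that
$$\frac{\alpha^2M}{2(3+\alpha)}\ge C_0+2. \tag{A.4}$$
Apply Lemma A.2 with $T_1=T$. Let $m$ be the maximum of $U$ on the terminal slice of $\Omega_r$, and put $Z=V+U-m$.

For $t\ge T/2$, part (c) gives $U-m\le Cr^2(T-t)$. For $t\le T/2$, part (b) gives $U\le Cr$. By B(3), $Z\le\ell$ on $\Omega_r$ for small $r$. Thus $h_2(Z)=0$, while $h_1(Z)\le m<\kappa r^2$ by (d).

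Set $\beta=V_0+(C_0+1)r$. By (a) and (A.4), $\beta<\min\{w,Z(0,x_0)\}$ for small $r$. Wherever $Z>\beta$ we have $U>r$, so $t\le Cr$ by (b). These points tend uniformly to $(0,x_0)$ as $r\to0$. For small $r$ they therefore satisfy $t<T$ and $\ell\ge w$. Lemma A.3 completes the proof. ∎

*Proof of Theorem 4.2(iii).* Let $\nu$ be a unit eigenvector with positive eigenvalue. The hypotheses of Lemma A.2 hold for small fixed $M$ and $T_1<T$. This time, obtain (A.4) by taking $\alpha$ large.

Let $\chi(t)\in[0,1]$ be smooth, equal to $1$ on $[0,T_1/2]$, and zero for $t\ge3T_1/4$. Put $Z=V+\chi U$. Then $h_1(Z)=0$, and $Z\le\ell$ for small $r$ by (b) and B(3). Outside $[T_1/2,T_1]$ we have $\mathcal R[Z]=0$. On that interval, Taylor's formula with (b) and (c) gives
$$\mathcal R[Z]=\partial_t(\chi U)\big|_y+O(|\nabla_yU|^2)=O(r^2).$$
Hence $L_{\Omega_r}(Z)\le Cr^2$, with $C$ independent of $w$. Lemma A.3 applies with the same $\beta$ as before, because $Z>\beta$ again forces $t=O(r)$.

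For a negative eigenvalue, note that Lemma A.2 does not involve $\ell$. Apply it to $-V$ and the Hamiltonian $-H(x,-p)$, which have the same flow $X$ and the opposite Hessian. This gives $U\ge0$ with $\mathcal R[V-U]=0$. Now use $Z=V-\chi U$, $\beta=V_0-(C_0+1)r$, and the second case of Lemma A.3. ∎

### A.3. Bang-Bang Control

*Proof of Theorem 4.4.* The control $u^*$ maximizes $\ell(x(T))$ from every starting point. For small $y$, the function $\ell(X(t,y))$ decreases at a rate at least some $c_0>0$. Hence, near $\gamma$,
$$V(t,x)=p_T\cdot e^{(T-t)A}x+\int_t^T|\varphi|,\qquad\ell-V\ge c_0(T-t).$$
In particular, Assumption A holds, and $|V-V_0|\le C_0r$ on $\Omega_r$. Being analytic, $\varphi$ has finitely many zeros in $[0,T]$.

**(i)** A play for $F^-$ uses $u^*$ a.e., so it never leaves $\gamma$. A play for $F^+$ satisfies $\dot y=e^{-tA}b\,(u-u^*)$ and has regret at least $\int|\varphi||u-u^*|$. If it starts on $\gamma$ and meets the wall, then $\int|u-u^*|\ge c_1r$ for a constant $c_1>0$.

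Since all zeros have order at most $k$, for small $c_2>0$ the set $\{|\varphi|<c_2r^k\}$ has measure at most $c_1r/4$. As $|u-u^*|\le2$, the regret is at least $c_1c_2r^{k+1}/2$. Apply Theorem 4.1 with $\kappa_1=c_1c_2/4$.

**(ii)** Let $t_*$ be a zero of order $k$, or any time if $k=0$. Choose a nondegenerate interval $I\subset[0,T]$ with endpoint $t_*$ and a unit vector $\nu$ such that
$$\psi(t):=-u^*(t)\,\nu\cdot e^{-tA}b\ge c_3>0$$
in the interior of $I$. This is possible because $b\ne0$ and $u^*$ is constant just to either side of $t_*$. With $\xi=\nu\cdot y$, define
$$V^\mu=V+\mu\xi-\Lambda(t,\mu),\qquad\Lambda(t,\mu)=2\int_0^t(\mu\psi-|\varphi|)_+\,ds.$$
Away from the zeros of $\varphi$,
$$\mathcal R[V^\mu]=-\partial_t\Lambda+\big||\varphi|-\mu\psi\big|-(|\varphi|-\mu\psi)=0.$$
The gradient $\nabla V^\mu=\nabla V+\mu e^{-tA^\top}\nu$ is continuous, so $\partial_tV^\mu=-H(x,\nabla V^\mu)$ extends continuously across those zeros. Thus $V^\mu$ is a $C^1$ solution in $(t,x)$, and its differential is jointly continuous in $(t,x,\mu)$.

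Put
$$U=\max_{\mu\ge0}\big[\mu(\xi+r)-\Lambda(t,\mu)-\tfrac12r^2\mu^2\big].$$
Since $\Lambda$ is nonnegative and convex in $\mu$, the maximizer is unique and locally bounded. By Danskin's theorem, $V+U$ is a $C^1$ solution of $\mathcal R=0$. Moreover, $U\ge0$ and $U(0,x_0)=1/2$.

Let $t_1<T$ be the midpoint of $I$. For $t\ge t_1$ and small $r$, let $I'$ be the subinterval of $I\cap[0,t]$ of length $r/c_3$ closest to $t_*$. Its points are within $T-t+r/c_3$ of $t_*$, and
$$\Lambda(t,\mu)\ge2r\mu-2\int_{I'}|\varphi|.$$
Since $\xi+r\le2r$ on $\Omega_r$, it follows that
$$U\le2\int_{I'}|\varphi|\le Cr(T-t+r)^k\le C_1r(T-t)+C_1r^{k+1}\qquad(t\ge t_1).$$

Set
$$Z=V+U-C_1r^{k+1},\qquad\beta=V_0+(C_0+C_1T)r,\qquad w=V_0+\tfrac12c_0(T-t_1),$$
and take $r$ small. For $t\ge t_1$ we have $Z\le\min\{\ell,\beta\}$, and for $t\le t_1$ we have $\ell\ge w>\beta$. Thus the residual of $Z$ vanishes on $\{Z\le\beta\}$, and its terminal error is at most $C_1r^{k+1}$. Also $Z(0,x_0)>\beta$, and every point with $Z>\beta$ has $t<t_1$ and $\ell\ge w$. Lemma A.3 gives the required network, with $\kappa_2=C_1+1$ and $\delta=c_0(T-t_1)/2$. ∎
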